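# Max-Cost Function Evaluation on Unseen Objects under a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy algorithms for the max-cost Discrete Function Evaluation Problem (DFEP) come within $O(\log n)$ of the cheapest tree on $n$ given objects, but they guarantee no accuracy on new objects. We give algorithms that control both test cost and error on new objects, under any distribution. Suppose the classes are determined by an unknown cascade (decision list) with $d$ stages of total cost $B$. In polynomial time we learn a testing procedure with error $\eta$ and max-cost $O(B\log(d/\eta))$. This bound depends on neither the sample size nor the number of available tests, and a logarithmic factor is necessary unless $NP=RP$. Training also respects the budget on every example, up to a logarithmic factor. The method extends to ensembles of cascades and, with a weaker benchmark, to all decision trees. If membership queries are allowed, we learn any tree with $s$ leaves exactly, in quasi-polynomial time, with max-cost within $O(\log^2 s)$ of the optimum.

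## 1 Introduction

A diagnostic protocol is built from past patients and applied to future ones. Its tests cost money or time, and it must be both cheap and accurate on patients it has never seen.

The max-cost DFEP treats only the past patients. Given $n$ labelled objects, it asks for a tree that classifies them and has the smallest worst-case testing cost. The best approximation factor is of order $\log n$ [Moshkov, 2010; Cicalese et al., 2014]. Nan et al. [2015] showed that their algorithm GreedyTree attains this factor with every *admissible* impurity function, and used that freedom to trade accuracy for cost. Later guarantees also concern an explicit list of objects [Zhang and Gionis, 2022; Szyfelbein, 2026]. A tree can meet such guarantees by memorizing the list (Section 5). The classical learners for lists and trees do generalize [Rivest, 1987; Ehrenfeucht and Haussler, 1989], but their output may perform every available test.

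We ask for both properties at once. An instance has a set $T$ of $m$ tests and a set $C$ of classes. Test $t$ has cost $c(t)>0$ and outcomes $\{1,\dots,l_t\}$, where $l_t\ge2$. An object $x$ is a vector of outcomes $t(x)$, and $X$ is the set of all such vectors. We write $N=|C|+\sum_t l_t$. A distribution $\mu$ on $X$ and a function $f:X\to C$ are unknown. The error of a decision tree $D$ is $\Pr_{x\sim\mu}[D(x)\ne f(x)]$, and its max-cost is
$$Cost_W(D)=\max_{x\in X}cost(D,x),$$
where $cost(D,x)$ is the total cost of the tests that $D$ performs on $x$.

The learner draws independent objects from $\mu$. For each one it sees the class and the outcomes of the tests it pays for. It is given $\eta\in(0,1/2)$ and upper bounds on the size and cost of the target. It outputs a tree in succinct form, as a program that names the next test or the class and runs within the learner's own time bound.

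A *cascade* performs tests in a fixed order, and at each stage some outcomes end the procedure with a decision. With binary tests this is a decision list. We prove the following.

1. **Cascades (Corollary 3.2).** A cascade with $d$ stages and cost $B$ is learnable in polynomial time with error $\eta$ and max-cost $O(B\log(d/\eta))$. No training example costs more than $O(B\log(N/\eta))$. The factor $\log(d/\eta)$ cannot be replaced by $o(\log(d/\eta))$ unless $NP=RP$ (Theorem 4.1).
2. **Ensembles and trees (Corollaries 3.2 and 3.4).** The same algorithm learns any function of $k$ cascades, and any tree. With unit costs it learns a tree with $s$ leaves in time $\mathrm{poly}(N^{\log s},1/\eta)$, and the output performs $O(s\log(s/\eta))$ tests.
3. **Trees with queries (Theorem 4.3).** With membership and equivalence queries, a tree with $s$ leaves is exactly learnable in time $\mathrm{poly}(N)\,s^{O(\log s)}$. The max-cost is within $O(\log^2s)$ of that of the best tree for $f$.

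The main idea is to run a cascade *backwards*. Our procedure holds one rule that applies to the object and searches for an earlier rule that overrides it, trying the nearest rules first. Each rule has its own search plan, which can be learned by covering. The cost of a search is charged to the distance moved, so the costs telescope. The procedure never identifies the relevant tests. It may mention all $m$ of them, but it performs few on any one object.

The closest earlier work is by Dhagat and Hellerstein [1994]. Extending Haussler's [1988] algorithm for sparse conjunctions, they shorten a decision list by repeated greedy covering. Their bound on the number of attributes is exponential in the number of class alternations. Klivans and Servedio [2006] learn lists of length $d$ from $2^{\tilde O(d^{1/3})}\log m$ examples in time $m^{\tilde O(d^{1/3})}$. Short consistent lists are hard to approximate [Hancock et al., 1996], which is a reason to output an adaptive procedure. To our knowledge, no polynomial-time distribution-free learner for these lists was known whose output performs even $\mathrm{poly}(d,\log m)$ tests. Ours performs $O(d\log d)$ at constant error.

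Kaplan et al. [2005] study learning with attribute costs, mainly for a single clause and expected cost. Deshpande et al. [2014] give an $O(\log s)$ approximation of the expected cost when the tree is given and $\mu$ is a known product distribution. Birkendorf et al. [1998] study decision lists when only some attributes of each training example are visible. Bshouty [1995] learns trees from queries in polynomial time, with no control of testing cost. From random examples alone, $N^{O(\log s)}$ is the best known time for trees even when costs are ignored; see Koch et al. [2024].

**Organization:** Section 2 analyzes the algorithm under the assumption that $f$ has a *descent potential*. Section 3 constructs such potentials. Section 4 gives the lower bound and the result with queries. Section 5 shows on an example why the guarantee on the sample is not enough.

## 2 Descent Algorithm and Analysis

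We first fix some terms. Let $k\ge1$. A *state* $u=(A_u,y_u)$ consists of a set $A_u$ of at most $k$ pairs (test, outcome) and a class $y_u$. The class is a working diagnosis, and $A_u$ holds the findings that are remembered. There are at most $M=N^{k+1}$ states. A state with $A_u=\emptyset$ is a *root*.

An object $x$ *matches* $u$ if $t(x)=i$ for all $(t,i)\in A_u$. The objects on which $u$ is wrong form the set
$$W_u=\{x: x\text{ matches }u,\ f(x)\ne y_u\}.$$
We write $u\xrightarrow{t,i}v$ if $A_v\subseteq A_u\cup\{(t,i)\}$. If $x$ matches $u$ and $u\xrightarrow{t,\,t(x)}v$, then $x$ matches $v$.

**Definition.** Let the costs be positive integers, and let $U$ be a set of states that contains a root. A function $\Phi:U\to\{0,\dots,H\}$ is a *descent potential* for $f$, of width $k$ and height $H$, if each $u\in U$ has a sequence of tests $t_1,\dots,t_q$ with the following property. For every $x\in W_u$ there are $j\le q$ and $v\in U$ such that
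$$u\xrightarrow{t_j,\,t_j(x)}v\qquad\text{and}\qquad \Phi(v)\le\Phi(u)-\big(c(t_1)+\dots+c(t_j)\big).\tag{1}$$

In this section all costs lie in $\{1,\dots,H\}$. Section 3 removes this restriction by rounding. The algorithm knows $k$ and $H$, but not $U$ or $\Phi$.

The algorithm assigns *levels* $h(u)$ to states in rounds $\varphi=0,\dots,H$. Fix a round $\varphi$ and a state $u$.

- A *probe* is a pair $p=(t,\tau)$, where the *scale* $\tau\in\{1,2,4,\dots\}$ satisfies $\tau\le\varphi$ and $c(t)<2\tau$. Its cost is $c(p)=c(t)$.
- The probe *fires* on $x$ if $u\xrightarrow{t,\,t(x)}v$ for some state $v$ with $h(v)\le\varphi-\tau$. This refers only to levels assigned in earlier rounds. A set of probes fires if one of its members does.
- A *sweep* is a set of probes in which, for each $\tau$, the probes of scale $\tau$ cost less than $4\tau$ in total.
- The pair $(u,\varphi)$ is *coverable* if some set of probes fires on every $x\in W_u$ and costs at most $2\tau$ at each scale $\tau$.

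For sweeps $Q_1,Q_2,\dots$ built for $(u,\varphi)$, let $n_j(x)$ count how many of $Q_1,\dots,Q_j$ fire on $x$. Put
$$w_j(x)=\mathbf 1[x\in W_u]\,2^{-n_j(x)},\qquad E=\{x\in W_u:n_R(x)<R/5\}.$$
The parameters are
$$\theta=\frac{\eta}{48M},\quad R=\Big\lceil8\ln\frac2\theta\Big\rceil,\quad \xi=\frac{\theta\,2^{-R/5}}{4mH},\quad r=\Big\lceil5\ln\frac{16(H+1)}{\eta}\Big\rceil .$$

```
Algorithm 1: DescentTree
 1  for φ = 0,…,H:
 2    for each state u that has no level:
 3      for j = 1,…,R:  Q_j ← Sweep(u, φ, w_{j−1})
 4      if the estimate of μ(E) is at most 2θ:
 5        h(u) ← φ;  E_u ← E;  store Q_1,…,Q_R at u
 6  for each state u that has a level:
 7    draw r of its R sweeps, uniformly and independently
 8    plan(u) ← their union, sorted by increasing scale

Sweep(u, φ, w):
 9  Q ← ∅
10  for each scale τ ≤ φ:
11    while the scale-τ probes in Q cost less than 2τ
            and some scale-τ probe is outside Q:
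12      for each scale-τ probe p outside Q, estimate the gain
            g(p) = mean under μ of w(x)·1[p fires on x, Q does not]
13      add to Q the probe with the largest estimated gain per cost
14  return Q
```

The output classifies $x$ as follows. It starts at a fixed root that has a level. At state $u$ it performs the probes of $\mathrm{plan}(u)$ in order. When a probe $(t,\tau)$ fires, it moves to a state $v$ with $u\xrightarrow{t,\,t(x)}v$ and $h(v)\le h(u)-\tau$, chosen by a fixed rule. If no probe fires, it answers $y_u$. If no root has a level, the output is a single leaf.

Every estimate is an average over fresh examples. In the next three lemmas we assume that all estimates are within $\xi$ of the truth. The first lemma adapts the locally greedy analysis of Fisher et al. [1978]. The second is the usual reweighting argument from boosting [Freund and Schapire, 1997].

**Lemma 2.1.** *Let $(u,\varphi)$ be coverable, let $w:X\to[0,1]$ vanish outside $W_u$, and put $\nu(Y)=\sum_{x\in Y}\mu(x)w(x)$. Then the set $Q=\mathrm{Sweep}(u,\varphi,w)$ satisfies*
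$$\nu(Q\text{ fires})\ge\nu(X)/2-mH\xi .$$
*Whether or not $(u,\varphi)$ is coverable, $Q$ is a sweep.*

*Proof.* At scale $\tau$, the cost before the last addition is below $2\tau$, and so is the cost of the last probe. Hence $Q$ is a sweep.

Let $Z$ be the set on which the final $Q$ does not fire. Let $O$ witness coverability, and let $O_\tau$ be its part of scale $\tau$. Let $G_\tau$ be the sum of the true gains of the probes added at scale $\tau$. We claim that
$$\nu\big(Z\cap\{O_\tau\text{ fires}\}\big)\le G_\tau+2m\xi.\tag{2}$$

If every probe of scale $\tau$ was added, the left side is zero. Otherwise the added probes cost at least $2\tau$. Let $\rho\ge0$ be the smallest estimated gain per cost among them. There are at most $m$ of them, so $2\tau\rho\le G_\tau+m\xi$.

Consider the step at which ratio $\rho$ was chosen. Each $p\in O_\tau$ was either already in $Q$ or had true gain at most $\rho\,c(p)+\xi$. In both cases $\nu(Z\cap\{p\text{ fires}\})\le\rho\,c(p)+\xi$. Summing over $O_\tau$ bounds the left side of (2) by $2\tau\rho+m\xi$. This proves (2).

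There are at most $H$ scales, $O$ fires on all of $W_u$, and $\sum_\tau G_\tau=\nu(X\setminus Z)$. Summing (2) gives $\nu(Z)\le\nu(X\setminus Z)+2mH\xi$, which is the stated bound. ∎

**Lemma 2.2.** *If $(u,\varphi)$ is coverable, then $u$ has a level by the end of round $\varphi$. Every state $u$ that receives a level satisfies $\mu(E_u)\le3\theta$.*

*Proof.* The second statement follows from line 4 and $\xi\le\theta$.

For the first, suppose that $u$ has no level when round $\varphi$ starts, and let $a_j=\mathbb E_\mu[w_j]$. Passing from $w_{j-1}$ to $w_j$ halves the weight wherever $Q_j$ fires. By Lemma 2.1,
$$a_j\le\tfrac34a_{j-1}+\tfrac12mH\xi,\qquad\text{so}\qquad a_R\le(3/4)^R+2mH\xi .$$
On $E$ we have $w_R\ge2^{-R/5}$. Since $2^{1/5}\cdot\frac34<\frac78$,
$$\mu(E)\le2^{R/5}a_R\le(7/8)^R+\theta/2\le\theta .$$
Thus the test in line 4 succeeds. ∎

The next lemma shows that the loss from approximate covering does not accumulate in the levels.

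**Lemma 2.3.** *If $\Phi$ is a descent potential for $f$, then every $u\in U$ receives a level $h(u)\le\Phi(u)$.*

*Proof.* We use induction on $\varphi=\Phi(u)$. By Lemma 2.2 it suffices to show that $(u,\varphi)$ is coverable.

Let $t_1,\dots,t_q$ be the sequence for $u$, and put $b_j=c(t_1)+\dots+c(t_j)$. For each $j$ with $b_j\le\varphi$, let $\tau_j$ be the power of two with $\tau_j\le b_j<2\tau_j$. Then $(t_j,\tau_j)$ is a probe. Let $O$ be the set of these probes. Those of scale $\tau$ cost at most the largest $b_j$ with $\tau_j=\tau$, which is below $2\tau$.

Take $x\in W_u$, with $j$ and $v$ as in (1). Then $b_j\le\varphi$ and $\Phi(v)<\varphi$. By induction,
$$h(v)\le\Phi(v)\le\varphi-b_j\le\varphi-\tau_j .$$
So $(t_j,\tau_j)\in O$ fires on $x$. ∎

We can now prove the main theorem of this section.

**Theorem 2.4.** *Suppose that $f$ has a descent potential of width $k$ and height $H$. For every $\mu$, DescentTree runs in time $\mathrm{poly}(N^k,H,1/\eta)$ and returns a tree $D$ with*
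$$Cost_W(D)\le8rH=O\big(H\log(H/\eta)\big).$$
*With probability at least $3/4$, the error of $D$ is at most $\eta$. The algorithm spends $O(H\log(N^k/\eta))$ on each training example.*

*Proof.* **Max-cost.** Suppose that the first probe to fire at $u$ has scale $\tau$. The cost incurred at $u$ is at most
$$4r(1+2+\dots+\tau)<8r\tau,$$
and the level drops by at least $\tau$. At the final state $u$ the cost is at most $8r\,h(u)$. These bounds telescope to $8r$ times the level of the root. This holds for every $x\in X$.

**Training.** The algorithm makes at most $K=(H+1)M(RHm^2+1)$ estimates, each of the mean of a function with values in $[0,1]$. We use $\lceil\xi^{-2}\ln(16K)\rceil$ fresh examples for each. By Hoeffding's inequality and a union bound, all are accurate to within $\xi$ with probability at least $7/8$. Since $2^{R/5}$ is polynomial in $1/\theta$, the running time is as claimed.

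Evaluating one of these functions requires the class, the tests in $A_u$, the tests in at most $R$ sweeps, and at most one more test. This costs at most $(k+8R+1)H$.

**Error.** Fix an execution of lines 1–5 with accurate estimates. By Lemma 2.3 some root has a level. By Lemma 2.2 the union of the sets $E_u$ has probability at most $3\theta M=\eta/16$.

Fix $x$ outside this union. It matches every state that it visits. A wrong answer at $u$ therefore requires that $x\in W_u$ and that none of the $r$ sweeps drawn at $u$ fires. For $x\in W_u\setminus E_u$, at least $R/5$ of the stored sweeps fire, so all $r$ draws miss with probability at most $(4/5)^r$.

Whether $x$ visits $u$ depends only on the draws at states of higher level, and $x$ visits at most $H+1$ states. Hence
$$\Pr[D(x)\ne f(x)]\le\sum_u\Pr[x\text{ visits }u]\,(4/5)^r\le(H+1)(4/5)^r\le\eta/16 .$$
The expected error of $D$ is thus at most $\eta/8$. By Markov's inequality, the error exceeds $\eta$ with probability at most $1/8$. ∎

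The confidence can be raised by repeating the algorithm and validating the candidates on fresh examples.

## 3 Descent Potentials

We now construct potentials, beginning with cascades.

A cascade is a sequence of stages $(t_j,Y_j)$, where $Y_j$ is a set of outcomes of $t_j$. The *exit* of $x$ is $(j,t_j(x))$ for the first $j$ with $t_j(x)\in Y_j$. If there is no such $j$, then $x$ takes a default exit after the last stage. The cost of the cascade is the sum of the costs of its stages.

An *ensemble* of $k$ cascades assigns a class $g(e_1,\dots,e_k)$ to each tuple of exits, where $g$ is arbitrary. For $k=1$ this is a cascade with a class at each exit.

**Lemma 3.1.** *For positive integer costs, an ensemble of $k$ cascades of total cost $b$ has a descent potential of width $k$ and height $kb$.*

*Proof.* For a stage or exit $e$ of cascade $a$, let $P_a(e)$ be the cost of the stages strictly before it. To a tuple of exits $\mathbf e=(e_1,\dots,e_k)$ we attach a state with class $g(\mathbf e)$. This state remembers the test and outcome of each non-default exit. Put
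$$\Phi(\mathbf e)=k\sum_aP_a(e_a).$$
The tuple of default exits gives a root.

For each stage $j$ of cascade $a$ that precedes $e_a$, put $\delta(a,j)=P_a(e_a)-P_a(j)$. List the tests of all these stages in order of increasing $\delta$. In one cascade, the stages with $\delta\le\delta_0$ cost at most $\delta_0$ in total. So the list, up to and including $(a,j)$, costs at most $k\,\delta(a,j)$.

Let $x$ match the state of $\mathbf e$, with $f(x)\ne g(\mathbf e)$. Then the exits of $x$ are not $\mathbf e$, so some listed stage $(a,j)$ has an exit outcome on $x$. Replace $e_a$ by this exit. The new state remembers only old findings and this outcome, and $\Phi$ drops by exactly $k\,\delta(a,j)$. This is (1).

If several tuples give the same state, keep the smallest value of $\Phi$ together with its list. This can only lower the left side of the inequality in (1). ∎

**Corollary 3.2.** *Let $f$ be an ensemble of $k\le d$ cascades with at most $d$ stages in all and total cost at most $B$. The test costs are arbitrary. In time $\mathrm{poly}(N^k,d,1/\eta)$ one can learn, with probability at least $3/4$, a tree with error at most $\eta$ and*
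$$Cost_W(D)=O\big(kB\log(d/\eta)\big).$$
*Each training example costs $O(kB\log(N^k/\eta))$.*

*Proof.* Discard the tests that cost more than $B$. Give each remaining test the cost $c'(t)=\lfloor c(t)d/B\rfloor+1$. The ensemble now costs at most $2d$, so Lemma 3.1 and Theorem 2.4 apply with $H=2kd$. The bounds follow from $c(t)\le(B/d)\,c'(t)$. ∎

Rule lists whose conditions are conjunctions of a bounded number of outcomes are covered too. We treat each such conjunction as a binary test, priced at the total cost of its parts.

We turn to general trees. A *marking* of a tree designates at most one child of each internal node as its *main* child. The width of the marking is the largest number of non-main edges on a root-to-leaf path. The *rank* of the tree is the least width of a marking. If we always mark a child with the most leaves, each non-main edge at least halves the number of leaves. So a tree with $s$ leaves has rank at most $\log_2s$.

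For a marked tree, put $\Lambda=0$ at the leaves and
$$\Lambda(v)=c(t_v)+\Lambda(\text{main child of }v)+\max_{w\text{ a non-main child of }v}\Lambda(w).$$
Here $t_v$ is the test at $v$, and the middle term is zero if $v$ has no main child. Let $\Lambda(D)$ be the value at the root.

This value lies between $Cost_W(D)$ and the total cost of all nodes. It equals $Cost_W(D)$, for example, when $D$ branches freely for $k-1$ levels and then continues along a single path in each branch. That marking has width at most $k$.

The next proof describes a leaf by its non-main edges, as in Blum [1992].

**Lemma 3.3.** *For positive integer costs, a tree $D$ with a marking of width $k$ has a descent potential of width $k$ and height $\Lambda(D)$.*

*Proof.* To each internal node without a main child, attach a dummy main leaf of arbitrary class, to which no outcome leads. Put
$$a(v)=c(t_v)+\max_{w\text{ a non-main child of }v}\Lambda(w).$$
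The sum of $a$ along the all-main path from any node $w$ is $\Lambda(w)$.

The state of a leaf $L$ has the class of $L$ and remembers the non-main edges on the path to $L$. Let $V(L)$ be the set of nodes at which this path takes the main edge, and put
$$\Phi(L)=\sum_{v\in V(L)}a(v).$$
Induction on the tree gives $\Phi(L)\le\Lambda(D)$. The all-main leaf gives a root state. The sequence for $L$ lists the tests of $V(L)$ from the bottom up.

Let $x$ match the state of $L$ and have a different class. Then $x$ does not reach $L$. So at some $v\in V(L)$, the outcome $t_v(x)$ leads to a non-main child $w$. Let $L'$ be the all-main leaf below $w$. Its state remembers only $(t_v,t_v(x))$ and findings already remembered at $L$.

Let $V'$ consist of the nodes of $V(L)$ at or below $v$. Then
$$\Phi(L)-\Phi(L')=\sum_{v'\in V'}a(v')-\Lambda(w)\ge\sum_{v'\in V'}c(t_{v'}).$$
This is (1). Leaves with the same state are merged as in Lemma 3.1. ∎

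**Corollary 3.4.** *Let $f$ be computed by a tree $D^*$ with at most $s$ leaves that has a marking of width at most $k$ with $\Lambda(D^*)\le B$. In time $\mathrm{poly}(N^k,s,1/\eta)$ one can learn, with probability at least $3/4$, a tree with error at most $\eta$ and max-cost $O(B\log(s/\eta))$. Each training example costs $O(B\log(N^k/\eta))$.*

*Proof.* Every test in $D^*$ costs at most $B$, so we discard the more expensive tests. Put $c'(t)=\lfloor c(t)s/B\rfloor+1$. The tree has fewer than $s$ internal nodes, so its value of $\Lambda$ under $c'$ is at most $2s$. Apply Lemma 3.3 and Theorem 2.4 with $H=2s$, and use $c(t)\le(B/s)\,c'(t)$. ∎

## 4 Trade-off Bounds

We show that the logarithmic price of accuracy cannot be avoided. We then show that queries allow the benchmark $\Lambda$ to be replaced by the optimal max-cost.

**Accuracy against cost:** We use the standard reduction from Set Cover. For every $\gamma<1$, it is NP-hard to approximate Set Cover on $n$ elements within $\gamma\ln n$ [Dinur and Steurer, 2014].

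**Theorem 4.1.** *Let $\gamma<1$. Unless $NP=RP$, no polynomial-time learner for cascades of cost $B$ achieves error $\eta$ and max-cost $\gamma B\ln(1/\eta)$, with probability $3/4$, for all sufficiently small $\eta$. This holds for binary tests, unit costs and $d\le1/\eta$.*

*Proof.* Make each set a test. Let $\mu$ be uniform on the zero vector, which has class 0, and the incidence vectors of the $n$ elements, which have class 1. A minimum cover, of size $B\le n$, gives a cascade with $B$ stages that produces these classes.

Take $\eta=1/(n+2)$. A tree with error at most $\eta$ is correct on the whole support. The tests it performs on the zero vector form a cover, since an uncovered element would follow the same path.

Running the learner for $B=1,\dots,n$ therefore gives a randomized $\gamma\ln(n+2)$ approximation. This implies $NP\subseteq BPP$, and hence $NP=RP$. ∎

In these instances $\ln(d/\eta)\le2\ln(1/\eta)$. So for $k=1$ the factor in Corollary 3.2 is optimal, up to a constant, as a function of $d/\eta$.

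**Queries against cost:** Suppose that the learner may ask for $f(x)$ at any $x\in X$ (a *membership query*). This models the task of making a black-box classifier cheap to evaluate. The learner may also propose a tree and receive a fully visible object on which it errs, if there is one (an *equivalence query*). By the standard reduction of Angluin [1988], equivalence queries can be replaced by fully visible random examples, with error $\eta$ in place of exactness.

Let $OPT(f)$ be the least max-cost of a tree, of any size, that computes $f$ on all of $X$. We run GreedyTree with the Pairs impurity, but on states in place of objects. Counting pairs of subcubes in this way appears in Deshpande et al. [2014] for a known function. Raising a level after each mistake comes from online learners for lists and trees [Helmbold et al., 1990; Simon, 1995]. The additional step is that whenever the greedy rule makes too little progress, membership queries expose a mistake.

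**Lemma 4.2.** *Suppose that $f$ has a descent potential of height $H$ with respect to unit costs, that there are at most $M$ states, and that $B\ge OPT(f)$ for the actual costs. Then $f$ can be learned exactly from membership and equivalence queries, in time $\mathrm{poly}(N,M,H)$, by a tree of max-cost at most $(2\ln M+1)B$.*

*Proof.* Every state starts with level $h(u)=0$, and is *live* while $h(u)\le H$. Its *box* is
$$K_u=\{x\text{ matching }u:\ \text{there are no }t,v\text{ with }u\xrightarrow{t,\,t(x)}v\text{ and }h(v)<h(u)\}.$$
Each condition involves one coordinate, so $K_u$ is a product $\prod_tK_{u,t}$ of sets of outcomes.

A live state $u$ is *refuted* by an object $x\in K_u$ with $f(x)\ne y_u$. When we find a refutation, we raise $h(u)$ by one and recompute the boxes. This happens at most $M(H+1)$ times.

**The boxes cover $X$.** The inequality $h(u)\le\Phi(u)$ is preserved for all $u\in U$. Indeed, suppose that $h(u)=\Phi(u)$ and $x\in W_u$. The state $v$ in (1) has $h(v)\le\Phi(v)<h(u)$. So $x\notin K_u$, and $u$ cannot be refuted.

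In particular, some root is always live. Given $x$, take a state of least level among those it matches. That state is live and its box contains $x$.

**The tree.** At a node, let $G$ be the set of live states whose boxes contain an object consistent with the outcomes so far. This set is nonempty. Let $P(G)$ count the pairs in $G$ with different classes, and put $G_t^i=\{u\in G:i\in K_{u,t}\}$.

If $P(G)=0$, answer the common class. Otherwise perform an unused test $t$ such that
$$P(G)-P(G_t^i)\ge c(t)P(G)/B\qquad\text{for every outcome }i.\tag{3}$$
If there is no such test, the tree *stalls* and answers a fixed class.

A test satisfying (3) costs at most $B$ and multiplies $P$ by at most $e^{-c(t)/B}$. Initially $P\le M^2$, and $P\ge1$ before the last test on a path. So every path costs at most $(2\ln M+1)B$.

**Each counterexample yields a refutation.** Submit the tree as an equivalence query, and follow a counterexample $x$ down the tree. If the path ends with $P(G)=0$, take a live state whose box contains $x$. It lies in $G$, so its class is the wrong answer given, and $x$ refutes it.

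Suppose instead that the tree stalls. Let $z$ agree with the outcomes so far, and on each unused test $t$ let $z$ take an outcome $i$ that maximizes $P(G_t^i)$. Query $f(z)$. For each $u\in G$ with $y_u\ne f(z)$, form $z^u\in K_u$ by changing only those coordinates of $z$ that lie outside $K_{u,t}$. All of these belong to unused tests. Query $f(z^u)$.

We claim that some $z^u$ refutes $u$. If not, then $f(z^u)=y_u\ne f(z)$ for each of these states. Let $Q$ be the set of unused tests that an optimal tree for $f$ performs on $z$. Their total cost is at most $B$. Each $z^u$ must differ from $z$ on some $t\in Q$, which means that $u\notin G_t^{t(z)}$.

Every pair counted by $P(G)$ has a member whose class is not $f(z)$. Therefore
$$\sum_{t\in Q}\big(P(G)-P(G_t^{t(z)})\big)\ge P(G).$$
Some $t\in Q$ then satisfies (3) for the outcome $t(z)$. By the choice of $z$, it satisfies (3) for every outcome. This contradicts the stall. ∎

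Restricting attention to the tests known to be relevant removes $N$ from the approximation factor. The details are in the Appendix.

**Theorem 4.3.** *Let $f$ attain every class and be computed by a tree with at most $s$ leaves and rank at most $k$, where $k\ge1$. Let $B\ge OPT(f)$. With membership and equivalence queries, in time $\mathrm{poly}(N)\,s^{O(k)}$, one can find a tree $D$ that computes $f$ exactly and satisfies*
$$Cost_W(D)\le\big(2(k+1)\ln(2s)+1\big)B .$$
*In particular, the factor is $O(\log^2s)$ for every tree with $s$ leaves. For bounded rank it is $O(\log s)$ and the time is polynomial.*

The tree of small size and the tree of small cost need not be the same. For comparison, the DFEP instance that lists all of $X$ has $n\ge2^m$ objects, so the $O(\log n)$ guarantee is no better than $O(m)$.

## 5 A Synthetic Example

The following instance shows that a near-optimal tree on the sample can be useless on new objects. There are two equally likely classes. One test $t_0$, of cost 1, reveals the class. There are also $q$ tests of cost $2^{-q}$, whose outcomes are fair coins independent of each other and of the class.

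Draw $n\le2^{q/3}$ objects. With probability at least $1-2^{-q/3}$, the coins distinguish all of them. At a node with object set $G$, GreedyTree with Pairs chooses the test that minimizes
$$\max_i\frac{c(t)}{P(G)-P(G_t^i)}.$$
If the node is impure, some coin separates two objects of different classes, and its score is at most $2^{-q}$. The score of $t_0$ is $1/P(G)>n^{-2}\ge2^{-q}$.

So $t_0$ is never chosen. The tree is correct on the sample and has error exactly $1/2$ on new objects, even for exponentially large $n$. Corollary 3.2, with $k=d=B=1$, achieves error $\eta$ from $\mathrm{poly}(q,1/\eta)$ examples.

## 6 Conclusion

Logarithmic approximation of max-cost can be achieved together with accuracy on unseen objects, under any distribution. For cascades, random examples and polynomial time suffice. For arbitrary trees, membership queries give a polylogarithmic factor in quasi-polynomial time.

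Three questions remain open.

- From random examples alone, our bound for general trees is in terms of $\Lambda$, which can be much larger than the max-cost. We do not know whether Theorem 4.3 has an analogue without queries, even for rank two.
- Theorem 4.1 does not show that the factor $\log d$ is needed at constant error.
- We assume that the target labels the population correctly. We do not handle a constant fraction of adversarial outliers.

## References

- Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2.
- Birkendorf, A., Dichterman, E., Jackson, J., Klasner, N., and Simon, H. U. (1998). On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning*, 30.
- Blum, A. (1992). Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters*, 42.
- Bshouty, N. H. (1995). Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123.
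- Cicalese, F., Laber, E., and Saettler, A. (2014). Diagnosis determination: decision trees optimizing simultaneously worst and expected testing cost. *ICML*.
- Deshpande, A., Hellerstein, L., and Kletenik, D. (2014). Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. *SODA*. arXiv:1303.0726.
- Dhagat, A. and Hellerstein, L. (1994). PAC learning with irrelevant attributes. *FOCS*.
- Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. *STOC*.
- Ehrenfeucht, A. and Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation*, 82.
- Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. (1978). An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8.
- Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55.
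- Hancock, T., Jiang, T., Li, M., and Tromp, J. (1996). Lower bounds on learning decision lists and trees. *Information and Computation*, 126.
- Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36.
- Helmbold, D., Sloan, R., and Warmuth, M. K. (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5.
- Kaplan, H., Kushilevitz, E., and Mansour, Y. (2005). Learning with attribute costs. *STOC*.
- Klivans, A. R. and Servedio, R. A. (2006). Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7.
- Koch, C., Strassle, C., and Tan, L.-Y. (2024). Fast decision tree learning solves hard coding-theoretic problems. arXiv:2409.13096.
- Moshkov, M. (2010). Greedy algorithm with weights for decision tree construction. *Fundamenta Informaticae*, 104.
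- Nan, F., Wang, J., and Saligrama, V. (2015). Max-cost discrete function evaluation problem under a budget. arXiv:1501.02702.
- Rivest, R. L. (1987). Learning decision lists. *Machine Learning*, 2.
- Simon, H. U. (1995). Learning decision lists and trees with equivalence-queries. *EuroCOLT*.
- Szyfelbein, M. (2026). Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036.
- Zhang, G. and Gionis, A. (2022). Regularized impurity reduction: accurate decision trees with complexity guarantees. arXiv:2208.10949.

## Appendix

**Proof of Theorem 4.3.** We maintain a set $V$ of tests on which $f$ is known to depend, starting from $V=\emptyset$. Let $x^V$ agree with $x$ on $V$ and have outcome 1 elsewhere. Put $f_V(x)=f(x^V)$.

Fixing outcomes in a tree does not increase its number of leaves, its rank or its max-cost. Hence $OPT(f_V)\le B$. By Lemma 3.3, $f_V$ has a descent potential for unit costs, of width $k$ and height $s$, that uses only tests in $V$.

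Every test in $V$ occurs in the tree for $f$. That tree has at most $s-1$ internal nodes and at most $2s-2$ edges. So $|V|\le s-1$ and $\sum_{t\in V}l_t\le2s-2$. Since $|C|\le s$, there are at most $M=(2s)^{k+1}$ states over $V$.

Run the algorithm of Lemma 4.2 on $f_V$, with test set $V$. Its membership queries are answered by querying $f$, and its trees are submitted as equivalence queries for $f$. When a counterexample $x$ arrives, query $f(x)$ and $f(x^V)$.

- If $f(x^V)=f(x)$, then $x$ is also a counterexample for $f_V$, and the run continues.
- Otherwise, change $x^V$ into $x$ one coordinate at a time, querying $f$ at each step. Some step changes the class, and this identifies a relevant test outside $V$. Add it to $V$ and restart.

There are at most $s$ runs, and each uses at most $M(s+1)+1$ equivalence queries. So some submitted tree computes $f$ exactly within the stated time. Every submitted tree has max-cost at most
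$$(2\ln M+1)B=\big(2(k+1)\ln(2s)+1\big)B.\qquad∎$$
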